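\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Samani's Concentration Inequality\\ for the Components of a Random Point on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\vec X$ be uniform on the unit sphere of $\reals^N$. Samani proved an explicit three-term tail bound for the Kolmogorov-Smirnov distance between the empirical CDF of the components of $\sqrt N\vec X$ and the standard Gaussian CDF. We give a short proof that needs neither concentration of the Gaussian norm nor an estimate of the error caused by rescaling. A monotonicity argument shows that this distance exceeds $u>0$ with probability at most $2e\cdot e^{-2Nu^2}$, for every $N\geq1$. The constant $2$ in the exponent is optimal, and Samani's inequality follows for all values of its parameters.
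\end{abstract}

\section{Introduction}

When $\vec X$ is uniformly distributed on the unit sphere $S^{N-1}\subset\reals^N$ and $N$ is large, the components of $\sqrt N\vec X$ resemble a standard Gaussian sample. For a fixed number of components this is the Maxwell-Poincar\'e-Borel lemma, with error bounds due to Stam \cite{Stam} and to Diaconis and Freedman \cite{DF}. For the empirical distribution of all the components, a large deviation principle was proved by Ben Arous, Dembo, and Guionnet \cite{BDG} and extended to $\ell^p$ spheres by Kim and Ramanan \cite{KR}.

Samani \cite{Samani} obtained an explicit bound valid in every dimension, restated below as Theorem \ref{th:samani}. His proof, the only earlier one we know, writes $\sqrt N\vec X$ as a random multiple of a Gaussian vector and applies the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality to that vector. It then confines the random multiplier to $[1-t,1+t]$ using the two $\chi^2$ tail bounds of Laurent and Massart \cite{LM}, and controls the effect of the multiplier on the empirical CDF by a tube inflation lemma.

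We keep the Gaussian representation and the DKW inequality, and show that the other two steps can be omitted. The multiplier does not have to be close to $1$. It only has to fall on the correct side of $1$, and for $N\geq 2$ each side has probability at least $1/e$. This gives the one-term bound of Theorem \ref{th:sphere}, from which both Samani's theorem and his corollary follow by elementary inequalities.

Section \ref{sec:main} contains the statements and Section \ref{sec:sketch} the idea of the argument. Two lemmas are proved in Section \ref{sec:lemmas} and applied in Section \ref{sec:proofs}. The paper \cite{Samani} quotes the DKW inequality, and the reader may do the same here, but we include a short proof in the Appendix to make the argument self-contained.

\section{Main Results}\label{sec:main}

Throughout, $N\geq 1$, the vector $\vec X$ is uniform on $S^{N-1}$, and $\Phi$ is the standard Gaussian CDF. For $\vec v\in\reals^N$, we write the empirical CDF of its components and the Kolmogorov-Smirnov distance from that CDF to $\Phi$ as
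\begin{align}
\widehat F_{\vec v}(x)=\frac1N\,\#\{i: v_i\leq x\},\qquad
D(\vec v)=\sup_{x\in\reals}\big|\widehat F_{\vec v}(x)-\Phi(x)\big|.
\end{align}
Our goal is the following result \cite[Theorem 2.1]{Samani}.

\begin{theorem}[Samani]\label{th:samani}
For $t\in[0,1)$, put
\begin{gather}
\gamma(t)=\sup_{x\in\reals}\left[\Phi\left(\frac{x}{1-\sgn(x)t}\right)-\Phi(x)\right],\label{gamma}\\
g_+(t)=\frac12\left(1-\frac1{(1+t)^2}\right),\qquad
g_-(t)=\frac12\left(\sqrt{\frac2{(1-t)^2}-1}-1\right).
\end{gather}
For every $\epsilon>0$ and $t\in[0,1)$,
\begin{align}\label{samani}
\Pr\left(D(\sqrt N\vec X)>\epsilon+\gamma(t)\right)\leq 2e^{-2N\epsilon^2}+e^{-Ng_+(t)^2}+e^{-Ng_-(t)^2}.
\end{align}
\end{theorem}

We reach it through a stronger statement that has no auxiliary parameter.

\begin{theorem}[Spherical DKW Inequality]\label{th:sphere}
For every $u>0$,
\begin{align}\label{sphere}
\Pr\left(D(\sqrt N\vec X)>u\right)\leq 2e\cdot e^{-2Nu^2}.
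\end{align}
\end{theorem}

The next corollary links the two theorems.

\begin{corollary}[Two-Parameter Form]\label{cor:linear}
Let $\kappa=\Phi'(1)=1/\sqrt{2\pi e}$. For every $\epsilon>0$ and $t\geq0$,
\begin{align}\label{linear}
\Pr\left(D(\sqrt N\vec X)>\epsilon+\kappa t\right)\leq 2e^{-2N\epsilon^2}+e^{-Nt^2}.
\end{align}
\end{corollary}

Since $\kappa<1/2$, this also contains \cite[Corollary 2.2]{Samani}, which has $t/2$ in place of $\kappa t$ and an extra term $e^{-9Nt^2/64}$ on the right. The convexity analysis of $\gamma$ used there to obtain that corollary is thus not needed either.

\section{Proof Sketch}\label{sec:sketch}

Take a vector $\vec Z$ of $N$ independent standard Gaussian variables. Its density is radial, so its direction $\vec Z/|\vec Z|$ is uniform on the sphere and \emph{independent} of its length. We may therefore take $\vec X=\vec Z/|\vec Z|$ and write
\begin{align}\label{polar}
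\vec Z=R\,\vec Y,\qquad \vec Y=\sqrt N\vec X,\qquad R=|\vec Z|/\sqrt N,
\end{align}
where $R$ and $\vec Y$ are independent. For $\vec Z$ we have the inequality of \cite{DKW}, with the constant found by Massart \cite{Massart}.

\begin{theorem*}[Dvoretzky-Kiefer-Wolfowitz-Massart]
For every $u>0$,
\begin{align}\label{dkw}
\Pr\big(D(\vec Z)>u\big)\leq 2e^{-2Nu^2}.
\end{align}
\end{theorem*}

Suppose that $\widehat F_{\vec Y}$ misses $\Phi$ by more than $u$ at some point. As $\vec Y$ is dilated, the value of its empirical CDF at that point changes monotonically. The discrepancy therefore survives either all expansions of $\vec Y$ or all contractions. The independent factor $R$ goes the required way with probability at least $1/e$ when $N\geq2$. Hence a large discrepancy is at most $e$ times as likely for $\vec Y$ as for $\vec Z$.

Paying a constant factor to put an auxiliary variable on one side of its mean is a familiar device. It is how Poissonization is removed for monotone events \cite[Chapter 5]{MU}, and a constant lower bound on $\Pr(R>1)$ enters the comparison of spherical and Gaussian tails by Nayar and Tkocz \cite[Lemma 1]{NT}. In our setting $D$ itself is not monotone under dilation, but independence lets us choose the side after seeing $\vec Y$.

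\section{Lemmas}\label{sec:lemmas}

The first lemma is the $\chi^2$ case of Gr\"unbaum's inequality for log-concave distributions \cite{Grunbaum, LV}. We recall its known proof by Jensen's inequality.

\begin{lemma}[Both Sides of the Mean]\label{lem:sides}
If $N\geq2$, then $\Pr(R\geq1)\geq 1/e$ and $\Pr(R\leq1)\geq1/e$.
\end{lemma}

\begin{proof}
The variable $W=|\vec Z|^2=NR^2$ has mean $N$ and a density $f(w)$ proportional to $w^ke^{-w/2}$ on $(0,\infty)$, where $k=N/2-1\geq0$. Put $T_+(w)=\Pr(W\geq w)$ and $T_-(w)=\Pr(W\leq w)$. Then
\begin{align}
\frac{T_+(w)}{f(w)}=\int_0^\infty\Big(1+\frac yw\Big)^ke^{-y/2}\,dy,\qquad
\frac{T_-(w)}{f(w)}=\int_0^w\Big(1-\frac yw\Big)^ke^{y/2}\,dy.
\end{align}
The first integral is nonincreasing in $w$ and the second is nondecreasing. Since $(\ln T_\pm)'=\mp f/T_\pm$, both functions $\ln T_\pm$ are concave. Each of $T_\pm(W)$ is uniform on $(0,1)$, so Jensen's inequality gives
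\[
\ln T_\pm(N)\geq\E\ln T_\pm(W)=\int_0^1\ln v\,dv=-1.\qedhere
\]
\end{proof}

The second lemma is the main step.

\begin{lemma}[Sphere-to-Gaussian Comparison]\label{lem:compare}
If $N\geq2$ and $u>0$, then
\begin{align}
\Pr\big(D(\vec Y)>u\big)\leq e\,\Pr\big(D(\vec Z)>u\big).
\end{align}
\end{lemma}

\begin{proof}
Fix $\vec y\in\reals^N$ with $D(\vec y)>u$, and choose $x$ with $|\widehat F_{\vec y}(x)-\Phi(x)|>u$. The function $r\mapsto\widehat F_{r\vec y}(x)=\widehat F_{\vec y}(x/r)$ is monotone on $(0,\infty)$. So $|\widehat F_{r\vec y}(x)-\Phi(x)|>u$ holds either for all $r\geq1$ or for all $r\in(0,1]$. In both cases Lemma \ref{lem:sides} gives $\Pr(D(R\vec y)>u)\geq1/e$. As $R$ is independent of $\vec Y$, integrating over all such $\vec y$ against the law of $\vec Y$ yields
\[
\Pr\big(D(R\vec Y)>u\big)\geq e^{-1}\Pr\big(D(\vec Y)>u\big),
\]
and $R\vec Y=\vec Z$ by \eqref{polar}.
\end{proof}

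\section{Proofs of the Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{th:sphere}]
For $N\geq2$, combine Lemma \ref{lem:compare} with \eqref{dkw}. For $N=1$ we have $D(\pm1)=\Phi(1)<0.9$. The left side of \eqref{sphere} then vanishes unless $u<0.9$, in which case the right side exceeds $2e^{-0.62}>1$.
\end{proof}

What remains is to rewrite \eqref{sphere} in two-parameter form, and this involves no further probability.

\begin{proof}[Proof of Corollary \ref{cor:linear}]
Let $p$ be the left side of \eqref{linear}, and put $q=2e^{-2N\epsilon^2}$ and $s=\sqrt N\,t$. We must show that $p-q\leq e^{-s^2}$, so we may assume $q<p\leq1$. Theorem \ref{th:sphere} says that $\sqrt{2N}(\epsilon+\kappa t)\leq\sqrt{\ln(2e/p)}$. Subtracting $\sqrt{2N}\,\epsilon=\sqrt{\ln(2/q)}$ gives
\begin{align}
\sqrt2\,\kappa s\leq\sqrt{\ln(2e/p)}-\sqrt{\ln(2/q)}
=\frac{1+\ln(q/p)}{\sqrt{\ln(2e/p)}+\sqrt{\ln(2/q)}}
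\leq\frac{q/p}{2.1},
\end{align}
where we used $1+\ln z\leq z$, $\sqrt{\ln(2e)}>1.3$ and $\sqrt{\ln2}>0.8$. Since $\kappa>0.24>1/4.2$, it follows that $q/p\geq s/\sqrt2$. Therefore
\begin{align}
p-q\leq1-\frac qp\leq1-\frac s{\sqrt2}\leq e^{-s^2}.
\end{align}
The last step is the Cauchy-Schwarz bound $1-e^{-s^2}=\int_0^{s^2}e^{-x}\,dx\leq s\left(\int_0^\infty e^{-2x}\,dx\right)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:samani}]
Taking $x=1-t$ in \eqref{gamma} gives $\gamma(t)\geq\Phi(1)-\Phi(1-t)\geq\kappa t$, because $\Phi'\geq\kappa$ on $[0,1]$. Also $0\leq g_+(t)\leq t$, because $1-2t\leq(1+t)^{-2}\leq 1$. Hence \eqref{linear} implies \eqref{samani}, even without the term $e^{-Ng_-(t)^2}$.
\end{proof}

\begin{remark}
The exponent in Theorem \ref{th:sphere} is optimal. Indeed, $N\widehat F_{\vec Y}(0)$ is binomial with parameters $N$ and $1/2$, so for fixed $a>0$ the central limit theorem gives
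\[
\liminf_{N\to\infty}\Pr\big(D(\vec Y)>a/\sqrt N\big)\geq2\Phi(-2a).
\]
Letting $a\to\infty$ rules out any bound $Ce^{-cNu^2}$ with absolute constants $C$ and $c>2$. We do not claim that the prefactor $2e$ is optimal.

For comparison, suppose $u=\epsilon+\gamma(t)$ and put $m=\min(\sqrt2\,\epsilon,t)$. Then $u\geq(2^{-1/2}+\kappa)m$, so the right side of \eqref{samani} is at least $e^{-Nm^2}\geq e^{-1.12Nu^2}$, however $\epsilon$ and $t$ are chosen.
\end{remark}

\appendix

\section{Proof of the DKW Inequality}

We use the reverse martingale from Reeve's proof \cite{Reeve}, with an explicit parameter in place of his saddle point argument. Le Boudec \cite{LeBoudec} has also given an elementary proof of the inequality, and we claim no novelty for this appendix.

Fix $u>0$. The variables $\Phi(Z_i)$ are independent and uniform on $(0,1)$. Let $K(v)$ count those that are at most $v$, so that $N\widehat F_{\vec Z}(x)=K(\Phi(x))$. We show that
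\begin{align}\label{onesided}
\Pr\big(K(v)>N(v+u)\text{ for some }v\in(0,1)\big)\leq e^{-2Nu^2}.
\end{align}
This bounds the upward deviations of $\widehat F_{\vec Z}$ from $\Phi$. Applied to $-\vec Z$ it bounds the downward ones, and adding the two bounds gives \eqref{dkw}.

\subsection{The martingale}

For $\theta>0$ and $v\in(0,1]$, put $M(v)=(1+\theta/v)^{K(v)}$. Let $0<v<w\leq1$. Given the values of $K$ on $[w,1]$, the count $K(v)$ is binomial with parameters $K(w)$ and $v/w$, so the conditional mean of $M(v)$ is
\[
\Big(1+\frac vw\cdot\frac\theta v\Big)^{K(w)}=M(w).
\]
Thus $M$ is a nonnegative martingale as $v$ decreases, starting from $M(1)=(1+\theta)^N$. Doob's maximal inequality on finite sets of rationals, together with the right-continuity of $M$, gives
\[
\Pr\Big(\sup_{0<v\leq 1}M(v)>(1+\theta)^Ne^{2Nu^2}\Big)\leq e^{-2Nu^2}.
\]
So \eqref{onesided} follows once we find $\theta>0$ such that
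\begin{align}\label{goal}
(v+u)\ln(1+\theta/v)\geq\ln(1+\theta)+2u^2\qquad\text{for all }v>0.
\end{align}

\subsection{The choice of $\theta$}

In the variable $L=\ln(1+\theta/v)>0$, the left side of \eqref{goal} is $\theta B(L)+uL$, where $B(L)=L/(e^L-1)$. We have
\[
B'(L)=\frac{e^L(1-L)-1}{(e^L-1)^2}<0,\qquad
B''(L)=\frac{(L/2)\coth(L/2)-1}{2\sinh^2(L/2)}>0.
\]
Choose $\theta=-u/B'(4u)>0$, and put $v_0=\theta/(e^{4u}-1)$. The convex function $\theta B(L)+uL$ is then stationary at $L=4u$, so the left side of \eqref{goal} is at least $4uv_0+4u^2$.

For the right side we use the computation behind Hoeffding's lemma \cite{Hoeffding}. On $[0,\infty)$, the function $\psi(L)=\ln(1+v_0(e^L-1))$ satisfies $\psi(0)=0$, $\psi'(0)=v_0$ and $\psi''=\psi'(1-\psi')\leq1/4$. Hence
\[
\ln(1+\theta)=\psi(4u)\leq4uv_0+2u^2,
\]
which proves \eqref{goal}. \qed

\end{document}
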